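# A Short Eigenvector Proof of Cooperative Stabilization for Multi-Channel Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Duan, Liu, Lv and Wen showed that a network of agents stabilizes a discrete-time multi-channel linear system when the gains are jointly stabilizing and the number of fusion steps exceeds an explicit threshold. This paper gives a short proof of their result, both for plain averaging and for averaging with state decomposition. As in the original proof, the weights are symmetric, the fusion iteration converges, and its rate is measured by eigenvalue moduli. Two inequalities rule out an unstable eigenvector of the closed loop, with no diagonalization of the network and no composite Lyapunov function. The argument covers every fixed, mean-preserving fusion matrix that is close enough to exact averaging, and it lowers both thresholds. An example shows that the constant in the resulting criterion cannot be improved by more than a factor of two.

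**Index Terms—** Cooperative control, Multi-channel system, Consensus, Small-gain argument

## I. Introduction

When several agents operate one plant, each typically sees part of the output and supplies part of the input. They can imitate a centralized observer by averaging their state estimates between samples. Finitely many rounds of communication generally leave an averaging error, which returns to the plant through the inputs. A designer therefore needs to know how many rounds guarantee stability.

### A. Related Works

Distributed controllers for multi-channel plants were constructed by Wang et al. [2] and Kim et al. [3], among others. Repeated averaging within a sampling period appears in the observer of [4] and in the quantized observer-based controller of Rego et al. [5]. The more recent works [6]–[8] analyze other controllers in continuous time.

The closest work is that of Duan et al. [1], whose main stabilization result is proved again here. It has two forms: [1, Theorem 1] treats plain averaging, and [1, Theorem 2] adds the state decomposition of Wang [9].

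Several ingredients below are borrowed. Separating the mean from the disagreement is standard. It underlies [1] and the theory of blended dynamics [10], [11]. The use of Young's inequality with a scaled Lyapunov equation follows [1]. Testing a loop on a hypothetical unstable eigenvector is the classical small-gain argument used for stability radii [12].

### B. Motivations

The proof in [1] diagonalizes the weight matrix, applies two similarity transformations to the closed loop, and computes three coupling blocks. It then builds a composite Lyapunov function with a tuned weight and checks two matrix inequalities. For state decomposition, the construction is repeated on a larger state space.

These steps can be avoided. Along an eigenvector, one time step multiplies every signal by the same scalar, so the stability question becomes a comparison of two numbers. Moreover, the variables used during fusion are reset at every sample, so they need not be counted as states.

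### C. Contributions

For jointly stabilizing gains, this paper establishes the following.

1. A direct proof gives one stability criterion for all fixed, mean-preserving fusion matrices (**Theorem 1**).
2. Both stabilization theorems of [1], under the conventions of their original proofs (Remark 1), follow by substitution and with smaller thresholds (**Theorems 2 and 3**).
3. The constant in the criterion is optimal up to a factor of two (**Example 1**).

No result of [1] is used. Its statements on privacy, gain design and performance are separate results and are not treated here.

### D. Organization and Notations

Section II recalls the model and the thresholds. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $^*$ is the conjugate transpose. The all-ones vector is $\mathbf 1_N$, and $J_N=\frac1N\mathbf 1_N\mathbf 1_N^T$. For $v^1,\dots,v^N$, the stacked vector is $v$ and the mean is $\langle v^i\rangle=\frac1N\sum_i v^i$.

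## II. Preliminaries and Problem Formulation

### A. System Model

The plant has state $s_k\in\mathbb R^n$ and $N$ channels:

$$s_{k+1}=As_k+\sum_{i=1}^N B^iu_k^i,\qquad y_k^i=C^is_k. \tag{1}$$

Agent $i$ holds an estimate $z_k^i$ of $s_k$ and computes

$$u_k^i=K^iz_k^i,\qquad x_{k+1}^i=Az_k^i+NB^iu_k^i+NL^i(y_k^i-C^iz_k^i). \tag{2}$$

A fusion law then turns $x_{k+1}$ into $z_{k+1}$.

**Assumption 1.** The gains are jointly stabilizing: $A_1=A+\sum_iB^iK^i$ and $A_2=A-\sum_iL^iC^i$ are Schur stable.

This is the choice of gains in [1], and it is possible exactly when the plant is jointly stabilizable and detectable. It makes

$$F=\begin{bmatrix}A_1&\sum_iB^iK^i\\0&A_2\end{bmatrix} \tag{3}$$

Schur stable. Hence there are $\theta>0$ and positive definite $P,Q$ with

$$(1+\theta)F^TPF=P-Q. \tag{4}$$

Fix any such triple. Put $G_i=NB^iK^i$, $H_i=NL^iC^i$, and

$$\begin{aligned}
a&=\max_i\|G_i\|^2+\max_i\|A-H_i\|^2,\\
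b&=\max_i\|A+G_i\|^2+\max_i\|A+G_i-H_i\|^2,\\
\kappa&=\frac{1+\theta}{\theta}\,\frac{\lambda_{\max}(P)}{\lambda_{\min}(Q)}.
\end{aligned} \tag{5}$$

Since $Q\le P$, we have $\kappa>1$.

**Assumption 2.** The weight matrix $W=[w_{ij}]$ is symmetric and stochastic, its diagonal is positive, and its graph is connected.

Two fusion laws are considered. *Plain averaging* with $M_1\ge1$ steps gives

$$z_{k+1}=(W^{M_1}\otimes I_n)x_{k+1}. \tag{6}$$

*State decomposition* with $M_2\ge1$ steps uses $\epsilon\in(0,\frac23)$ and private numbers $\pi_i\in(0,1)$. Agent $i$ starts from $\alpha_0^i=\pi_ix_{k+1}^i$ and $\beta_0^i=(1-\pi_i)x_{k+1}^i$, and computes

$$\begin{aligned}
\alpha_l^i&=\textstyle\sum_jw_{ij}\alpha_{l-1}^j-\epsilon\pi_i(\alpha_{l-1}^i-\beta_{l-1}^i),\\
\beta_l^i&=\beta_{l-1}^i+\epsilon\pi_i(\alpha_{l-1}^i-\beta_{l-1}^i),\qquad l=1,\dots,M_2,\\
z_{k+1}^i&=\alpha_{M_2}^i+\beta_{M_2}^i.
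\end{aligned} \tag{7}$$

With $\Pi=\operatorname{diag}\{\pi_1,\dots,\pi_N\}$, the initialization and iteration matrices of (7) are

$$V=\begin{bmatrix}\Pi\\I_N-\Pi\end{bmatrix},\qquad
\tilde W=\begin{bmatrix}W-\epsilon\Pi&\epsilon\Pi\\\epsilon\Pi&I_N-\epsilon\Pi\end{bmatrix}. \tag{8}$$

Define the fusion rates $\lambda=\|W-J_N\|$ and $\tilde\lambda=\|\tilde W-J_{2N}\|$. Under Assumption 2, each is the largest eigenvalue modulus that remains after one copy of the eigenvalue $1$ is removed from $W$ or $\tilde W$.

### B. Problem of Interest

A strategy *stabilizes* (1) if the linear map $(s_k,z_k)\mapsto(s_{k+1},z_{k+1})$ is Schur stable. All inputs and fusion variables are linear in $(s_k,z_k)$, so they then also decay exponentially.

The norm of a block diagonal matrix is the largest norm of its blocks. The constants of [1] are therefore

$$\psi=\max\{1,a,b\},\qquad \tilde\psi=\max\{1,a,2\|V\|^2b\}.$$

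The task is to prove stabilization under (6) when

$$M_1>\bar M_1=\frac12\log_\lambda\left\{\frac{\theta^2}{2(1+\theta)^2\psi^2}\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)}\right\}, \tag{9}$$

and under (7) when

$$M_2>\bar M_2=\frac12\log_{\tilde\lambda}\left\{\frac{\theta^2}{2(1+\theta)^2\tilde\psi^2}\frac{\lambda_{\min}(Q)}{\lambda_{\max}(P)}\right\}, \tag{10}$$

where the bases of the logarithms lie in $(0,1)$.

**Remark 1.** This formulation follows the proofs in [1] at three points where the printed statements are less precise.

- The text of [1] calls $W$ row-stochastic and $\lambda$ its second largest eigenvalue. Its proof diagonalizes $W$ orthogonally and uses $\lambda$ to bound the moduli of the nontrivial eigenvalues. Example 2 shows that the statement fails if either convention is simply dropped.
- The lower right block of $\tilde W$ is printed in [1] as $(1-\epsilon)\Pi$. The recursion (7), and the unit row sums used in that proof, give $I_N-\epsilon\Pi$.
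- The proof of [1, Theorem 2] uses $\tilde\lambda<1$, which is discussed there for $W$ with spectrum in $[0,1]$. Lemma 1 verifies it in that case.

## III. Main Results

### A. A Criterion for Mean-Preserving Fusion

Consider any fusion law

$$z_{k+1}=(S\otimes I_n)x_{k+1},\qquad S\in\mathbb R^{N\times N},\quad \mathbf 1_N^TS=\mathbf 1_N^T. \tag{11}$$

**Theorem 1.** Let Assumption 1 hold, and put $\mu=\|S-J_N\|$. The strategy (2), (11) stabilizes (1) whenever

$$\mu^2\,b\,(1+\kappa a)<1. \tag{12}$$

Appendix A contains the proof. The idea is that an unstable mode needs a large disagreement among the agents, because the centralized loop is stable. The same mode has just passed through fusion, so its disagreement is small.

### B. Plain Averaging

**Theorem 2.** Let Assumptions 1 and 2 hold. The strategy (2), (6) stabilizes (1) whenever

$$2\kappa\psi^2\lambda^{2M_1}<1. \tag{13}$$

In particular, for $\lambda\in(0,1)$, condition (9) is sufficient.

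See Appendix B. The threshold given by (13) lies below $\bar M_1$ by $\frac12\log_\lambda\frac{\theta}{1+\theta}>0$.

### C. Averaging with State Decomposition

**Theorem 3.** Let Assumptions 1 and 2 hold. The strategy (2), (7) stabilizes (1) whenever

$$2\kappa\tilde\psi^2\tilde\lambda^{2M_2}<1. \tag{14}$$

In particular, for $\tilde\lambda\in(0,1)$, condition (10) is sufficient.

See Appendix C. The next lemma, proved in Appendix D, serves only to show that (13) and (14) can be met by taking enough steps.

**Lemma 1.** Under Assumption 2, $\lambda<1$. If $W$ is also positive semidefinite, then $\tilde\lambda<1$ for all $\epsilon\in(0,\frac23)$ and $\pi_i\in(0,1)$.

**Remark 2.** The only property of $W$ used in Appendices B and C is that its rows and columns sum to one. Theorems 2 and 3 therefore also hold on directed graphs with doubly stochastic weights, with $\lambda$ and $\tilde\lambda$ defined as the norms in Section II-A.

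## IV. Examples

Both examples are exact computations with $n=1$, $B^i=C^i=1$ and $L^i=0$.

**Example 1 (sharpness).** Let $N=2$, $A=f\in(0,1)$ and $K^1=-K^2=g/2$ with $g>1$. Then $F=fI_2$, and (4) holds for $P=I_2$, $Q=(1-f)I_2$ and $\theta=1/f-1$. This gives

$$\kappa=(1-f)^{-2},\qquad a=f^2+g^2,\qquad b=2(f+g)^2.$$

Put $\delta=(1-f)/g$, and take $S=J_2+\mu(I_2-J_2)$ with $\mu=\delta/(g+f\delta)$. The state $s=1$, $z^{1,2}=1\pm\delta$ produces $x^{1,2}=1\pm(g+f\delta)$ and is a nonzero equilibrium. However,

$$\mu^2b(1+\kappa a)=\frac{2(f+g)^2\,[(1-f)^2+f^2+g^2]}{[g^2+f(1-f)]^2}\longrightarrow2\qquad(g\to\infty).$$

So the right side of (12) cannot be replaced by any constant greater than $2$.

**Example 2 (the conventions on $W$).** Let $A=0$ and $K^1=-K^2=4/N$, with any other gain zero. Then $F=0$ and $s_{k+1}=\frac4N(z_k^1-z_k^2)$. For small $t>0$, consider

$$W'=\frac14\begin{bmatrix}3+4t&1-4t\\3&1\end{bmatrix},\qquad
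W''=\frac1{12}\begin{bmatrix}1+2t&7+2t&4-4t\\7+2t&1+2t&4-4t\\4-4t&4-4t&4+8t\end{bmatrix}.$$

The first is row-stochastic with eigenvalues $1,t$. The second is symmetric and stochastic with eigenvalues $1,t,-\frac12$. Reading $\lambda=t$ in (9) would allow $M_1=1$ for small $t$. With $M_1=1$, the pair $(z^1,z^2)$ is multiplied at each step by

$$\begin{bmatrix}3+4t&4t-1\\3&-1\end{bmatrix}\qquad\text{or}\qquad\frac13\begin{bmatrix}1+2t&-7-2t\\7+2t&-1-2t\end{bmatrix},$$

respectively. The first matrix has trace $2+4t$ and determinant $-16t$. It thus has an eigenvalue above $2$, and its second row shows that the eigenvector has $z^1\ne z^2$. The square of the second matrix is $-\frac{16+8t}{3}I_2$. In both cases $s_k$ is unbounded for suitable initial states.

## V. Conclusion

For jointly stabilizing gains and convergent, mean-preserving fusion, the two stabilization theorems of [1] reduce to two inequalities for a single eigenvector. The reduction also lowers their thresholds. It relies on time invariance, so switching networks would need a different argument.

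## Appendix A: The Proof of Theorem 1

Suppose that $(s,z)\neq0$ is a complex eigenvector of the closed loop with eigenvalue $\zeta$, where $|\zeta|\ge1$. Put

$$e^i=z^i-s,\quad \bar e=\langle e^i\rangle,\quad d^i=e^i-\bar e,\quad \xi=\begin{bmatrix}s\\\bar e\end{bmatrix},\quad D=\langle\|d^i\|^2\rangle.$$

Equations (1) and (2) read

$$\zeta s=A_1s+\langle G_ie^i\rangle,\qquad x^i=(A+G_i)s+(A+G_i-H_i)e^i. \tag{15}$$

*The disagreement bounds $\xi$.* Fusion preserves the mean, so $\zeta\bar e=\langle x^i\rangle-\zeta s=\langle(A-H_i)e^i\rangle$. Substituting $e^i=\bar e+d^i$ here and in the first equation of (15) gives

$$\zeta\xi=F\xi+w,\qquad w=\left\langle\begin{bmatrix}G_id^i\\(A-H_i)d^i\end{bmatrix}\right\rangle.$$

Convexity of the squared norm gives $\|w\|^2\le aD$. By $|\zeta|\ge1$ and Young's inequality,

$$\xi^*P\xi\le(F\xi+w)^*P(F\xi+w)\le(1+\theta)\,\xi^*F^TPF\xi+(1+\theta^{-1})\,w^*Pw.$$

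By (4), this says $\xi^*Q\xi\le(1+\theta^{-1})w^*Pw$. Hence

$$\|\xi\|^2\le\kappa aD. \tag{16}$$

*Fusion bounds the disagreement.* We have $d=((I_N-J_N)\otimes I_n)z$ and $J_NS=J_N$. Thus $\zeta d=((S-J_N)\otimes I_n)x$, and so $D\le\mu^2\langle\|x^i\|^2\rangle$. The Cauchy–Schwarz inequality in (15) gives $\|x^i\|^2\le b(\|s\|^2+\|e^i\|^2)$. Since $\langle\|e^i\|^2\rangle=\|\bar e\|^2+D$, it follows that

$$D\le\mu^2b\,(\|\xi\|^2+D). \tag{17}$$

Together, (16) and (17) give $D\le\mu^2b(1+\kappa a)D$. Then $D=0$ by (12), and $\xi=0$ by (16). Hence $(s,z)=0$, a contradiction. ∎

## Appendix B: The Proof of Theorem 2

Take $S=W^{M_1}$, which satisfies (11). From $WJ_N=J_NW=J_N^2=J_N$ we get $S-J_N=(W-J_N)^{M_1}$, so $\mu\le\lambda^{M_1}$. Since $a,b\le\psi$ and $\kappa\psi\ge1$,

$$\mu^2b(1+\kappa a)\le2\kappa\psi^2\lambda^{2M_1}.$$

Thus (13) implies (12). Finally, (9) is equivalent to $2\kappa\psi^2\lambda^{2M_1}<\frac{\theta}{1+\theta}$, which implies (13). ∎

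## Appendix C: The Proof of Theorem 3

Put $E=[I_N\ \ I_N]$. The fusion matrix of (7) is $S=E\tilde W^{M_2}V$. The rows and columns of $\tilde W$ sum to one, and

$$\mathbf 1_N^TE=\mathbf 1_{2N}^T,\qquad E\mathbf 1_{2N}=2\,\mathbf 1_N,\qquad \mathbf 1_{2N}^TV=\mathbf 1_N^T.$$

Hence $\mathbf 1_N^TS=\mathbf 1_N^T$ and $EJ_{2N}V=J_N$, so $S-J_N=E(\tilde W-J_{2N})^{M_2}V$. As $\|E\|^2=2$,

$$\mu^2b(1+\kappa a)\le\tilde\lambda^{2M_2}\cdot2\|V\|^2b\cdot(1+\kappa a)\le2\kappa\tilde\psi^2\tilde\lambda^{2M_2}.$$

Thus (14) implies (12). Finally, (10) is equivalent to $2\kappa\tilde\psi^2\tilde\lambda^{2M_2}<\frac{\theta}{1+\theta}$, which implies (14). ∎

## Appendix D: The Proof of Lemma 1

Both $W$ and $\tilde W$ are symmetric. It is enough to show that their spectra lie in $(-1,1]$ and that the eigenvalue $1$ is simple. For $\alpha\in\mathbb R^N$,

$$\alpha^T(I_N\mp W)\alpha=\tfrac12\sum_{i,j}w_{ij}(\alpha_i\mp\alpha_j)^2\ge0.$$

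With the minus sign, this vanishes only for constant $\alpha$, by connectivity. With the plus sign, it vanishes only for $\alpha=0$, since $w_{ii}>0$. So $\lambda<1$.

Now let $W$ be positive semidefinite. For $v=[\alpha^T\ \beta^T]^T\in\mathbb R^{2N}$, put $r=\epsilon(\alpha-\beta)^T\Pi(\alpha-\beta)$. Then

$$v^T(I_{2N}-\tilde W)v=\alpha^T(I_N-W)\alpha+r\ge0,$$

with equality only when $\alpha=\beta$ is constant. The Cauchy–Schwarz inequality gives $r\le\frac{3\epsilon}2(\|\alpha\|^2+2\|\beta\|^2)$. Therefore, for $v\ne0$,

$$v^T(I_{2N}+\tilde W)v=\alpha^T(I_N+W)\alpha+2\|\beta\|^2-r\ge\left(1-\tfrac{3\epsilon}2\right)(\|\alpha\|^2+2\|\beta\|^2)>0.$$

So $\tilde\lambda<1$. ∎
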